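\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbf R}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\TC}{\mathcal T}
\newcommand{\EC}{\mathcal E}
\newcommand{\BC}{\mathcal B}
\newcommand{\VC}{\mathcal V}
\newcommand{\JC}{\mathcal J}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{On the Typical Divergence of the ADMM\\ with Multi-Block Variables}
\author{Claude}
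\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gauss--Seidel alternating direction method of multipliers (ADMM) can diverge when it has three or more blocks, but it is regarded as reliable on Gaussian data. Lin, Ma and Zhang motivated their convergence theory by its success on Gaussian basis pursuit, with and without noise. We ask whether the method converges on the noisy test problem. With probability tending to one as the number $p$ of constraints grows, it does not, whatever the penalty parameter and however small the noise. The reason is that the optimal basis is square. We prove that the ADMM diverges with probability tending to one on square Gaussian linear systems, already with three blocks. For these systems we also find how much the multiplier update must be damped. The method diverges if the dual step size is at least $p^{-1/3+\varepsilon}$, and it converges globally and linearly if the step size is at most $p^{-1/3-\varepsilon}$.
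\end{abstract}

\section{Introduction}

This paper concerns the behavior of the multi-block ADMM on large random instances of the separable convex program
\begin{equation}\label{P}
\min\ f_1(x_1)+\cdots+f_N(x_N)\quad\text{s.t.}\quad A_1x_1+\cdots+A_Nx_N=b,
\end{equation}
where $A=[A_1,\ldots,A_N]$ has $p$ rows. For a penalty parameter $\gamma>0$, let
\[
\mathcal L_\gamma(x;\lambda)=\sum_{i=1}^Nf_i(x_i)-\langle\lambda,Ax-b\rangle+\frac\gamma2\|Ax-b\|^2 .
\]
One iteration of the method is
\begin{equation}\label{admm}
\left\{\begin{aligned}
x_i^{k+1}&:=\argmin_{x_i}\mathcal L_\gamma(x_1^{k+1},\ldots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\ldots,x_N^k;\lambda^k),\quad i=1,\ldots,N,\\
\lambda^{k+1}&:=\lambda^k-\alpha\gamma(Ax^{k+1}-b).
\end{aligned}\right.
\end{equation}
The standard ADMM has dual step size $\alpha=1$.

For $N=2$ the standard method converges under mild hypotheses \cite{EB}, and it converges linearly under strong convexity, smoothness and rank conditions \cite{DY}. For $N=3$, Chen, He, Ye and Yuan \cite{CHYY} found a nonsingular $3\times3$ linear system on which it diverges. Convergence returns if $\gamma$ is small and enough of the $f_i$ are strongly convex \cite{HY,TY}, and Lin, Ma and Zhang \cite{LMZ} proved global linear convergence in three such scenarios. Hong and Luo \cite{HL} instead took $\alpha$ below a constant that depends on an error bound for the instance. Recently, Xu and Wang \cite{XW} constructed examples showing that no interval of small dual steps works for all problems, even if the last block matrix is the identity.

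These counterexamples are specially built, and the picture for random problems comes from experiments. Lin, Ma and Zhang \cite[Section 2]{LMZ} applied \eqref{admm}, with one block for each coordinate, to the basis pursuit problem
\begin{equation}\label{bp}
\min\ \|x\|_1\quad\text{s.t.}\quad Ax=b .
\end{equation}
They took $A$ Gaussian and generated $b$ from a sparse signal, with and without Gaussian noise. The method outperformed three provably convergent variants. Sun, Luo and Ye \cite{SLY} experimented with square linear systems. They observed divergence for many random distributions, but reported that the cyclic ADMM converges in simulations with Gaussian matrices. It seems not to have been asked whether the method converges on the noisy test problem of \cite{LMZ} when the problem is large.

{\bf Our contribution.} We show that it does not. Each of the following statements holds with probability tending to one as $p\to\infty$.
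\begin{itemize}
\item On a $p\times p$ Gaussian system with three or more blocks, the iteration matrix of the standard ADMM has at least $p^{1/2-\varepsilon}$ eigenvalues outside the unit disc (Theorem \ref{thm1}). The block sizes need only satisfy a mild balance condition. Thus the failure found in \cite{CHYY} is the typical behavior in high dimension.
\item Divergence persists for $\alpha\ge p^{-1/3+\varepsilon}$, whereas the method converges globally and linearly for $\alpha\le p^{-1/3-\varepsilon}$ (Theorem \ref{thm2}). This determines the critical exponent of the step size of \cite{HL} for this model.
\item On noisy Gaussian basis pursuit, the iterates fail to converge for $\alpha\ge p^{-1/3+\varepsilon}$, in particular for $\alpha=1$ (Theorem \ref{thm3}). The positive noise level is arbitrary, and the proportions and the penalty rule used in \cite{LMZ} are covered.
\end{itemize}
The instability comes from rare pairs of small singular values that almost coincide. The order of the sweep couples such a pair antisymmetrically and moves it off the real axis. A heuristic count in Section \ref{sec:example} suggests why small experiments seldom meet this event.

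Several ingredients come from earlier work. The relation between the spectra of the ADMM and of the Gauss--Seidel sweep is of the kind used in \cite{SLY}. The merging of real eigenvalues under a weak antisymmetric perturbation is known in physics \cite{Ef,BBMS}. Smallest gaps of Gaussian ensembles were determined in \cite{BB,FTW}, and convexity is a standard tool for eigenvalue densities \cite{BEY}. Here the perturbation is a function of the matrix itself, and we need isolated gaps of prescribed sizes near zero. For basis pursuit, the matrix is moreover selected by the optimization problem.

Section \ref{sec:pre} describes the models and proves five lemmas. Section \ref{sec:main} contains the three theorems, and Section \ref{sec:con} concludes.

\section{Preliminaries and Technical Lemmas}\label{sec:pre}

The entries of $A$ are always independent $\mathcal N(0,1/p)$ variables. A different normalization only rescales $\gamma$ and $\lambda$. We work with two models.

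\begin{assumption}[square systems]\label{A1}
The matrix $A$ is $p\times p$ and the $f_i$ are linear, possibly zero. For a fixed $\delta>0$, the blocks can be divided into three consecutive groups, each having at least $\delta p$ columns.
\end{assumption}

This includes three equal blocks as well as $p$ scalar blocks. For the second model, let
\[
\psi(r)=\inf_{t\ge0}\big\{r(1+t^2)+(1-r)\EE(|Z|-t)_+^2\big\},\qquad Z\sim\mathcal N(0,1),
\]
be the recovery threshold of basis pursuit \cite{ALMT}.

\begin{assumption}[noisy basis pursuit]\label{A2}
The problem is \eqref{bp} with $N$ scalar blocks and $b=Ax^\circ+\tau\mathbf n$. The vector $x^\circ$ is deterministic with at most $K$ nonzero entries, $\mathbf n\sim\mathcal N(0,I/p)$ is independent of $A$, and $\tau=\tau_p>0$ is arbitrary. Moreover $p/N\to\bar p$ and $K/N\to\bar K>0$, with $\psi(\bar K)<\bar p<1$.
\end{assumption}

The experiment in \cite{LMZ} has $\bar p=0.3$ and $\bar K=0.06$, and $\psi(0.06)<0.24$. Fix $0<\varepsilon<1/3$, and let $\alpha=\alpha_p$ be deterministic. Table \ref{tab} lists the scenarios that we study.

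\begin{table}[ht]\centering
\begin{tabular}{c|c|c|c}\hline
scenario & model & dual step size & outcome\\\hline\hline
1 & Assumption \ref{A1} & $p^{-1/3+\varepsilon}\le\alpha\le2$ & exponential divergence\\\hline
2 & Assumption \ref{A1} & $0<\alpha\le p^{-1/3-\varepsilon}$ & global linear convergence\\\hline
3 & Assumption \ref{A2} & $p^{-1/3+\varepsilon}\le\alpha\le2$ & no convergence\\\hline
\end{tabular}
\caption{The three scenarios. Each outcome has probability tending to one.}\label{tab}
\end{table}

{\bf Notations.} ``With high probability'' (w.h.p.) means with probability tending to one, and $p$ is always large. The positive constants $c,C$ do not depend on $p$ or $\alpha$ and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$, and $\circ$ for the entrywise product. Put
\[
L=p^{\varepsilon/40},\qquad \xi=Lp^{-1/2},\qquad \Delta=L^{-2}p^{-1/2}.
\]
For a symmetric $p\times p$ matrix $H$, let $D(H)$ and $U(H)$ be its block diagonal and strictly upper block triangular parts. Define
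\[
J(H)=U(H)^\top-U(H),\qquad B(H)=H-2U(H)=D(H)+J(H).
\]
The map $B$ only changes the signs of some entries. Repeated bisection of the list of blocks writes $U(H)$ as a sum of at most $\lceil\log_2p\rceil$ matrices of norm at most $\|H\|$; see \cite{Os}. Hence
\begin{equation}\label{trunc}
\|B(H)\|_F=\|H\|_F,\qquad \|B(H)\|\le C\|H\|\log p .
\end{equation}

Suppose that the objective is linear and the constraint matrix $X$ is square and nonsingular. Let $H=X^\top X$, and abbreviate $U=U(H)$ and $B=B(H)$. Each iteration multiplies the error $(x^k-x^*,(\lambda^k-\lambda^*)/\gamma)$ by
\[
\TC(X)=\begin{pmatrix}H-U&0\\ \alpha X&I\end{pmatrix}^{-1}\begin{pmatrix}-U&X^\top\\0&I\end{pmatrix},
\]
which does not depend on $\gamma$. Taking a Schur complement gives
\begin{equation}\label{char}
\det D(H)\,\det(zI-\TC(X))=\chi(X,z):=\det\big(z(z-1+\alpha)H-(z-1)^2U\big).
\end{equation}

\begin{lemma}\label{lem:red}
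(a) Let $0<\alpha\le1$. If every eigenvalue $\eta$ of $H^{-1}B$ satisfies $\alpha(1+(\im\eta)^2)<2\re\eta$, then $\TC(X)$ has spectral radius less than one.

(b) Let $0<\alpha\le2$. If $\det(H-\theta B)=0$ and $|\theta|\le c\alpha$, then $\TC(X)$ has an eigenvalue $z$ with
\[
1-|z|^{-2}\ge c\sqrt{\alpha/|\theta|}\;|\im\theta|-C|\theta| .
\]
Different values of $\theta$ give different values of $z$.
\end{lemma}

\begin{proof}
By \eqref{char}, $1$ is not an eigenvalue. For $z\ne1$ put $y=z/(z-1)$. Since $U=(H-B)/2$, the number $z$ is an eigenvalue of $\TC(X)$ if and only if
\[
\eta=1-2\alpha y^2-2(1-\alpha)y
\]
is an eigenvalue of $H^{-1}B$. If $|z|\ge1$, then $\re y\ge1/2$. For $\alpha\le1$ this gives $\re\eta\le\alpha/2+2\alpha(\im y)^2$ and $|\im\eta|\ge2|\im y|$, which proves (a).

For (b), take $\eta=1/\theta$ and $u=1/y=1-1/z$. The equation becomes
\[
u^2=-\frac{2\theta}{1-\theta}\big(\alpha+(1-\alpha)u\big),
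\]
and its roots are $u=\pm i\sqrt{2\alpha\theta}+O(|\theta|)$. Choose the root with the larger real part. The bound follows from $1-|z|^{-2}=2\re u-|u|^2$ and $|\im\sqrt\theta|\ge|\im\theta|/(2\sqrt{|\theta|})$. Finally, $z$ determines $\theta$.
\end{proof}

The next three lemmas concern a Wishart matrix on a subspace $\VC\subset\RR^p$ of dimension $n$, with blocks as in Assumption \ref{A1}. There are two cases: $\VC=\RR^p$ and $a=0$, or $\VC$ is a deterministic hyperplane and $a=2$. All estimates are uniform in the hyperplane. In an orthonormal basis of $\VC$, let $W=G^\top G$, where $G$ is $(n+a)\times n$ with independent $\mathcal N(0,1/p)$ entries. Extend $W$ by zero on $\VC^\perp$. Then
\[
W=\sum_{l=1}^ns_l^2v_lv_l^\top,\qquad 0<s_1<\cdots<s_n,
\]
where $V=[v_1,\ldots,v_n]$ is a uniformly random orthonormal basis of $\VC$, independent of $s$. The density of $s$ is proportional to
\begin{equation}\label{dens}
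\prod_ls_l^ae^{-ps_l^2/2}\prod_{i<l}(s_l-s_i)(s_l+s_i);
\end{equation}
see \cite{Mu}. Write $g_j=s_{j+1}-s_j$. We use four known facts.

\begin{itemize}
\item[(F1)] If $q\le Cp$, then w.h.p.\ the singular values of a $p\times q$ matrix with independent $\mathcal N(0,1/p)$ entries lie within $o(1)$ of $[\,|1-\sqrt{q/p}|,\,1+\sqrt{q/p}\,]$ \cite{DS}.
\item[(F2)] The following event $\EC$ holds w.h.p.: $s_n\le3$, and every interval $I\subset[0,1]$ with $|I|\ge L/p$ contains between $cp|I|$ and $Cp|I|$ of the $s_l$. For square $G$ this follows from the rigidity estimate \cite[Theorem 1.1 and (1.13)]{AEK}. By interlacing, two more rows change each count by at most two.
\item[(F3)] A $1$-Lipschitz function on the unit sphere of $\RR^n$, or on $SO(n)$ with the Frobenius metric, satisfies $\PP(|f-\EE f|>t)\le2e^{-cnt^2}$ \cite[Section 4.4]{AGZ}.
\item[(F4)] If a probability density on an open convex set is $e^{-\Phi}$ with $\Phi$ smooth and $\nabla^2\Phi\succ0$, then $\Var f\le\EE\,\nabla f^\top(\nabla^2\Phi)^{-1}\nabla f$ for bounded locally Lipschitz $f$. This is the Brascamp--Lieb inequality \cite{BL,BoL}.
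\end{itemize}
On $\EC$ we have $s_l\asymp l/p$ for $CL\le l\le cp$. Summing over intervals of length $L/p$ also gives
\begin{equation}\label{sum}
\sum_l\min\{|s_l-t|^{-1},\,r\}\le CLr+Cp\log p\qquad(0\le t\le1/2,\ r>0).
\end{equation}

We first show that $B(W)$ is nearly diagonal in the eigenbasis of $W$.

\begin{lemma}\label{lem:ent}
There are real numbers $d=d(s)$ and $d'$, with $d\asymp1$ on $\EC$ and $|d'|\le C$, such that w.h.p.\ the matrix $\Xi=V^\top B(W)V-\diag(d+d's_l^2)$ satisfies
\[
\|\Xi_{II'}\|\le p^{-1/2}(\log p)^2\sqrt{|I|+|I'|}
\]
for all intervals of indices $I,I'$.
\end{lemma}

\begin{proof}
Condition on $s\in\EC$. Let $P$ be the projection onto $\VC$, and let $v^{(i)}$ denote the $i$th block of a vector $v$. We have $v^\top B(W)v=v^\top D(W)v$ and
\[
\EE[W\mid v_l=v]=s_l^2vv^\top+\frac{\tr W-s_l^2}{n-1}(P-vv^\top).
\]
For $v$ uniform on the sphere of $\VC$, Assumption \ref{A1} gives
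\[
\EE\,v^\top D(vv^\top)v=\EE\sum_i\|v^{(i)}\|^4\le\EE\max_i\|v^{(i)}\|^2\le1-2\delta+o(1),
\]
while $\EE\,v^\top D(P)v=1-O(1/n)$. Since $\tr W\asymp p$, the mean of $v_l^\top B(W)v_l$ is $d+d's_l^2$ with $d,d'$ as claimed.

Changing the signs of columns of $V$ leaves $W$ unchanged. Hence every entry of $\Xi$ has mean zero on each of the two components of the orthogonal group. By \eqref{trunc}, $x^\top\Xi x'$ is a $C\log p$-Lipschitz function of $V$ for unit vectors $x,x'$. Apply (F3) on $1/4$-nets of the unit spheres of $\RR^I$ and $\RR^{I'}$. The stated bound fails with probability at most $2(9e^{-c\log^2p})^{|I|+|I'|}$. There are at most $p^4$ pairs $I,I'$, so a union bound completes the proof.
\end{proof}

For the rest of this section, let $p^{-1/3+\varepsilon}\le\alpha\le2$ and put
\begin{equation}\label{par}
\nu=\sqrt\alpha\,L^{-6},\qquad m=\lfloor\nu\sqrt p\rfloor,\qquad\text{so that}\quad m\ge p^{1/3},\quad\alpha^{3/2}\sqrt p\ge L^{60}.
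\end{equation}
Let $\BC=(s_l)_{l>2m}$ and $W^0=\sum_{l>2m}s_l^2v_lv_l^\top$. Call $\BC$ \emph{regular} if $\PP(\EC\mid\BC)\ge1/2$. This holds w.h.p. The next lemma is the place where a third block is indispensable.

\begin{lemma}\label{lem:skew}
Uniformly in $j<2m$ and regular $\BC$,
\[
\PP\big(|v_j^\top J(W^0)v_{j+1}|<L\Delta\mid\BC\big)=o(1).
\]
\end{lemma}

\begin{proof}
Write $u=v_j$ and $v=v_{j+1}$. Let $\epsilon_{ir}$ be $1$, $0$ or $-1$ according as the block of coordinate $i$ follows, equals or precedes the block of coordinate $r$. Then
\[
u^\top J(W^0)v=\tr(W^0M),\qquad M_{ir}=\tfrac12\epsilon_{ir}(u_iv_r-v_iu_r).
\]
The matrix $M$ is symmetric and $\|M\|_F\le1$. Let $M'$ be its compression to $\VC'=\VC\cap\{u,v\}^\perp$.

We claim that w.h.p.\ the extreme eigenvalues of $M'$ differ by at least $\delta/3$. Choose sets $I_1,I_2,I_3$ of $\lfloor\delta p\rfloor$ coordinates in the three groups. Let $q=1_{I_1}-1_{I_2}$, $q'=1_{I_2}-1_{I_3}$, $y=q\circ u$ and $y'=q'\circ v$. Up to errors of norm $o(1)$, the vectors $u,v$ are independent $\mathcal N(0,I/p)$ vectors. Thus $\|y\|^2$ and $\|y'\|^2$ tend to $2\delta$, and $y,y'$ are asymptotically orthogonal to each other and to $u$, $v$ and $\VC^\perp$. For the Gaussian vectors,
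\[
y^\top My'=\tfrac12\sum_{i,r}\epsilon_{ir}q_iq'_r(u_i^2v_r^2-u_iv_iu_rv_r)
\]
has mean $\frac1{2p^2}\sum\epsilon_{ir}q_iq_r'=-\delta^2/2+o(1)$. Its variance is $O(1/p)$, because terms with disjoint indices are independent. So $M'$ has an off-diagonal entry $-\delta/4+o(1)$ in some orthonormal basis, and the claim follows.

Condition on such $u,v$, and let $f,f'$ be orthonormal eigenvectors for the extreme eigenvalues of $M'$. The matrix $W^0$ acts on $\VC'$, and its law is invariant under rotations of $\VC'$. By (F3), $\|(I-ff^\top)W^0f\|^2$ is w.h.p.\ within $o(1)$ of the variance of the eigenvalues of $W^0$ on $\VC'$. This variance is at least $c$ by regularity. The direction of $(I-ff^\top)W^0f$ is uniform in $\VC'\cap f^\perp$. Hence $|f^\top W^0f'|\ge(Lp)^{-1/2}$ w.h.p.

Now rotate $W^0$ by an independent uniform angle $\varphi$ in the plane of $f,f'$. This preserves its law. It turns $\tr(W^0M')$ into $r_0+r_1\cos(2\varphi+\varphi_0)$, where $r_1\ge\frac\delta3|f^\top W^0f'|$. Since $L\Delta=o((Lp)^{-1/2})$, this quantity has modulus below $L\Delta$ with probability $o(1)$.
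\end{proof}

For $m\le j<2m$, define
\[
\mu_j=\frac{s_j+s_{j+1}}2,\qquad\rho_j=\frac{s_{j+1}-s_j}{s_{j+1}+s_j},\qquad\Omega_j=\sum_{l\ne j,j+1}\frac1{|s_l-s_j|}.
\]
The subscript $[j]$ denotes the principal submatrix on the indices $j,j+1$.

\begin{definition}\label{def:res}
An index $j\in[m,2m)$ is \emph{resonant} for a real matrix $\hat B$ if $\rho_j\le C\xi$, $\Omega_j\le L^2p$, and
\[
\hat B_{[j]}=d_j\begin{pmatrix}1-2\rho_j&\kappa_j\\-\kappa_j&1+2\rho_j\end{pmatrix}+O(\Delta),
\qquad|d_j-d|\le C\xi,\qquad cL\Delta\le|\kappa_j|\le C\xi,
\]
for some real $d_j,\kappa_j$. The constants here are arbitrary but fixed.
\end{definition}

In words, the pair is isolated, and its gap is canceled by the symmetric part of $\hat B$. Only the antisymmetric coupling remains.

\begin{lemma}\label{lem:res}
W.h.p.\ at least $c\alpha^{3/2}\sqrt p\,L^{-28}$ indices are resonant for $V^\top B(W)V$.
\end{lemma}

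\begin{proof}
\emph{Ordinary gaps.} On $\EC$, the gaps $g_j$ with $m\le j<2m$ are at most $L/p$, and their sum is at least $2c_0m/p$ for a constant $c_0>0$. So at least $c_0m/L$ of them exceed $c_0/p$. By \eqref{sum}, each such index satisfies
\begin{equation}\label{Gj}
c_0/p\le g_j\le L/p,\qquad\mu_j\asymp m/p,\qquad\sum_{l\ne j,j+1}|s_l-\mu_j|^{-1}\le CLp .
\end{equation}
Condition on a regular $\BC$, and let $q_j$ be the conditional probability of \eqref{Gj}. One of the two parity classes $\JC\subset[m,2m)$ then has $\sum_{j\in\JC}q_j\ge cm/L$.

\emph{Target gaps.} Generate $V$ from a uniformly random basis $\bar V$ by rotating the disjoint pairs of columns $(j,j+1)$, $j\in\JC$, through independent uniform angles. These rotations do not change $W^0$. Write
\[
(\bar V^\top B(W^0)\bar V)_{[j]}=d_jI+S_j+\begin{pmatrix}0&k_j\\-k_j&0\end{pmatrix},
\]
where $S_j$ is symmetric with trace zero. Put $t_j=\min\{\xi,\|S_j\|/(2|d_j|)\}$, with $t_j=\xi$ if $d_j=0$. Let $\JC'=\{j\in\JC:|k_j|\ge L\Delta\}$. By Lemma \ref{lem:skew} and Markov's inequality, $\sum_{j\in\JC'}q_j\ge cm/L$ w.h.p.

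Condition on such a $\bar V$. This fixes $\JC'$ and the $t_j$, and does not alter the conditional law of $s_1,\ldots,s_{2m}$. Define
\[
\phi_j=\Big(1-\frac{|\rho_j-t_j|}\Delta-\frac{\Omega_j}{L^2p}\Big)_+,\qquad Z=\sum_{j\in\JC'}\phi_j^2 .
\]

\emph{The mean of $Z$.} Fix also $\mu=\mu_j$ and all $s_l$ with $l\ne j,j+1$, and suppose that they satisfy the last two conditions in \eqref{Gj}. By \eqref{dens}, the density of $g=g_j>0$ is proportional to $g\,F(\mu-g/2)F(\mu+g/2)$, where
\[
F(x)=x^ae^{-px^2/2}\prod_{l\ne j,j+1}|x^2-s_l^2|\cdot1_{(s_{j-1},s_{j+2})}(x)
\]
is log-concave. The function $F(\mu-g/2)F(\mu+g/2)$ is even and log-concave, so it is nonincreasing for $g\ge0$.

The condition $t_j\le\rho_j\le t_j+\Delta/4$ describes an interval of values of $g$. This interval has length at least $c\nu L^{-2}/p$ and lies in $[0,CL^{-5}/p]$. On it we have $\Omega_j\le CLp$, and hence $\phi_j\ge1/2$. By the monotonicity just shown, its probability is at least $c(\nu L^{-3})^2$ times the probability of $[c_0/p,L/p]$. Therefore $\EE\phi_j^2\ge c\nu^2L^{-6}q_j$, and \eqref{par} gives
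\begin{equation}\label{EZ}
\EE Z\ge c\alpha^{3/2}\sqrt p\,L^{-25}\ge cL^{35}.
\end{equation}

\emph{The variance of $Z$.} On the convex set $0<s_1<\cdots<s_{2m}<s_{2m+1}$, the conditional density is $e^{-\Phi}$ with
\[
\nabla^2\Phi\succeq pI+\sum_e\ell_e\ell_e^\top .
\]
Here $\ell_e$ runs over the gradients of $\log(s_l\pm s_i)$, $i<l$, with respect to $s_1,\ldots,s_{2m}$. By the Cauchy--Schwarz inequality, any representation $\nabla Z=\sum_er_e\ell_e$ gives $\nabla Z^\top(\nabla^2\Phi)^{-1}\nabla Z\le\sum_er_e^2$. We have
\[
\nabla\rho_j=\rho_j\nabla\log\frac{s_{j+1}-s_j}{s_{j+1}+s_j},\qquad
\nabla\Omega_j=-\sum_{l\ne j,j+1}\frac{\nabla\log|s_l-s_j|}{|s_l-s_j|}.
\]
Where $\phi_j>0$, we have $\rho_j/\Delta\le2L^3$ and $\Omega_j\le L^2p$. So the squared coefficients of $\nabla(\phi_j^2)$ sum to at most $CL^6\phi_j^2$. Each $\ell_e$ is used by at most two indices $j$. Thus (F4) gives $\Var Z\le CL^6\EE Z$. By \eqref{EZ} and Chebyshev's inequality, w.h.p.\ at least $\EE Z/2$ indices $j\in\JC'$ have $\phi_j>0$.

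\emph{The angles.} Finally reveal the rotations. They preserve $d_j$, $k_j$ and $\|S_j\|$. Independently for each $j$, with probability at least $cL^{-3}$, the rotated $S_j$ lies within $L^{-3}\|S_j\|$ of $\|S_j\|\diag(-1,1)$. W.h.p.\ this happens for at least $cL^{-3}\EE Z$ of the indices just found.

On $\EC$ we have $\|B(W)-B(W^0)\|\le Cs_{2m}^2\log p\le\Delta$. Lemma \ref{lem:ent} then shows that $|d_j-d|$, $\|S_j\|$ and $|k_j|$ are $o(\xi)$. In particular $t_j=\|S_j\|/(2d_j)$. Since $L^{-3}\xi=\Delta$, all these indices are resonant, with $\kappa_j=k_j/d_j$.
\end{proof}

The last lemma is deterministic. Its optional index $0$ is needed only for basis pursuit.

\begin{lemma}\label{lem:pert}
Let $s\in\EC$. Let $X,Y$ be nonsingular real $p\times p$ matrices, and put $H=X^\top X$, $\hat H=Y^\top HY$ and $\hat B=Y^\top B(H)Y$. Index the last two matrices by $1,\ldots,n$ or by $0,\ldots,n$. Suppose that
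\begin{equation}\label{H1}
\hat H_{kl}=s_k^2\delta_{kl},\qquad|\hat B_{kl}-(d+d's_k^2)\delta_{kl}|\le\xi\qquad(k,l\ge1).
\end{equation}
If the index $0$ is present, suppose also that
\begin{equation}\label{H2}
\hat H_{00}=1,\quad\hat H_{0l}=s_l\beta_l,\quad|\beta_l|\le\xi,\quad\sum_l\beta_l^2\le1-c,\quad\|\hat B\|\le C\log p .
\end{equation}
Then the number of eigenvalues of $\TC(X)$ with modulus at least $1+\alpha p^{-1-\varepsilon}$ is at least the number of indices that are resonant for $\hat B$.
\end{lemma}

\begin{proof}
Let $j$ be resonant and let $\mu=\mu_j\asymp\nu p^{-1/2}$. For $l\ne0,j,j+1$, put $\omega_l=\mu^2/|s_l^2-\mu^2|$. Since $g_j\Omega_j=o(1)$,
\begin{equation}\label{Sigma}
\Sigma:=\sum_l\omega_l\le2\mu\Omega_j\le C\sqrt p\,L^{-4},\qquad\text{so}\quad\xi\Sigma=o(1),\quad\xi^2(1+\Sigma)\le C\Delta .
\end{equation}
Take $\theta=\mu^2(1+\zeta)/d_j$ with $\zeta$ complex and $|\zeta|\le2|\kappa_j|$. In $\hat H-\theta\hat B$, divide the rows and columns $j,j+1$ by $\mu$. Divide every other row and column $l\ge1$ by $|s_l^2-\mu^2|^{1/2}$. We estimate the blocks of the resulting matrix.

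For $k,l\ne0,j,j+1$, the $(k,l)$ entry is
\[
\delta_{kl}\big(\sign(s_l-\mu)+O(s_l^2\omega_l)\big)+O(\xi\sqrt{\omega_k\omega_l}).
\]
The errors form a matrix of norm $o(1)$, by \eqref{Sigma} and the bound $s_l^2\omega_l\le\mu^2(1+\omega_l)$. The $(0,0)$ entry is $1+o(1)$. Up to a vector of norm $O(\mu\sqrt\Sigma\log p)=o(1)$, the entries $(0,l)$ and $(l,0)$ equal $s_l\beta_l|s_l^2-\mu^2|^{-1/2}$. The squares of these numbers sum to at most $\sum\beta_l^2(1+\omega_l)\le1-c+o(1)$. Thus the block complementary to the pair is a diagonal matrix of signs plus a matrix of norm at most $\sqrt{1-c}+o(1)$. Its inverse is bounded.

The entries that connect the pair to an index $l\ge1$ are $O(\xi\sqrt{\omega_l})$. Those that connect it to $0$ are $O(\xi+\mu\log p)=O(\xi)$. By \eqref{Sigma} and Definition \ref{def:res}, the Schur complement on the pair is
\[
\begin{pmatrix}(1-\rho_j)^2&0\\0&(1+\rho_j)^2\end{pmatrix}-\frac{1+\zeta}{d_j}\hat B_{[j]}+O(\Delta)
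=-\begin{pmatrix}\zeta&\kappa_j\\-\kappa_j&\zeta\end{pmatrix}+O(\Delta).
\]
Its determinant is analytic in $\zeta$ and equals $\zeta^2+\kappa_j^2+O(\Delta|\kappa_j|)$. Since $\Delta=o(|\kappa_j|)$, Rouch\'e's theorem gives a zero with $|\zeta-i\kappa_j|<|\kappa_j|/2$.

We obtain a root $\theta$ of $\det(H-\theta B(H))$ with $|\theta|\asymp\alpha L^{-12}/p$ and $|\im\theta|\ge cL\Delta|\theta|$. Lemma \ref{lem:red}(b) yields an eigenvalue with
\[
1-|z|^{-2}\ge c\alpha L^{-7}/p-C\alpha L^{-12}/p,
\]
and hence $|z|\ge1+\alpha p^{-1-\varepsilon}$.

Finally, resonant indices $j<j'$ satisfy $\mu_{j'}-\mu_j\ge1/(2\Omega_j)\ge cL^3\xi\mu_j$. The root attached to $j$ is $\mu_j^2(1+O(\xi))/d$, so these roots are distinct.
\end{proof}

\section{Divergence and Linear Convergence of the ADMM}\label{sec:main}

We now treat the scenarios of Table \ref{tab} in turn.

\subsection{Exponential divergence under scenario 1}

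\begin{theorem}\label{thm1}
Under scenario 1, w.h.p.\ the matrix $\TC(A)$ has at least $\alpha^{3/2}p^{1/2-\varepsilon}$ eigenvalues of modulus at least $1+\alpha p^{-1-\varepsilon}$. On this event, for every $\gamma>0$, every $b$ and every linear objective, the iterates of \eqref{admm} grow exponentially from every starting point outside a proper affine subspace.
\end{theorem}

\begin{proof}
Take $\VC=\RR^p$, $W=A^\top A$, $X=A$ and $Y=V$. Lemma \ref{lem:ent} gives \eqref{H1}, and Lemmas \ref{lem:res} and \ref{lem:pert} give the eigenvalues. The error grows exponentially unless its initial value is annihilated by all the corresponding left eigenvectors.
\end{proof}

\subsection{Global linear convergence under scenario 2}

\begin{theorem}\label{thm2}
Under scenario 2, w.h.p.\ the spectral radius of $\TC(A)$ is less than one. On this event, for every $\gamma>0$, every $b$ and every linear objective, the iterates of \eqref{admm} converge $R$-linearly to the primal-dual solution from every starting point.
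\end{theorem}

\begin{proof}
Let $W=A^\top A$ and $\Lambda=\diag(s_l^2)$. We work on $\EC$ and on the event of Lemma \ref{lem:ent}. For $0\le t\le1$, define
\[
P_t(\vartheta)=\det\big(\Lambda-\vartheta(I+t\Xi/d)\big).
\]

\emph{Location of the roots.} We claim that every root with $|\vartheta|\le1/4$ satisfies
\begin{equation}\label{loc}
\min_l|s_l^2-\vartheta|\le L\big(p^{-1/2}+|\vartheta|^{1/2}\big)|\vartheta| .
\end{equation}
We may assume that the left side is positive. Put $r=|\vartheta|^{1/2}$, $\omega_l=|\vartheta|/|s_l^2-\vartheta|$, $\omega_*=\max_l\omega_l$ and $\Sigma=\sum_l\omega_l$. Since $\omega_l\le r/|s_l-r|$, \eqref{sum} gives $\Sigma\le CL\omega_*+Cpr\log p$.

Each set $I_u=\{l:\omega_l>u^2\}$ is an interval with at most $\min\{p,\Sigma/u^2\}$ elements. The matrix $Q=\diag(\sqrt{\omega_l})$ is the integral over $0<u<\sqrt{\omega_*}$ of the coordinate projections onto $I_u$. As $P_t(\vartheta)=0$, Lemma \ref{lem:ent} gives
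\[
d\le\|Q\Xi Q\|\le\frac{2\log^2p}{\sqrt p}\sqrt{\omega_*}\int_0^{\sqrt{\omega_*}}\sqrt{|I_u|}\,du\le\frac{C\log^3p}{\sqrt p}\sqrt{\omega_*\Sigma}.
\]
Together with the bound on $\Sigma$, this yields $1/\omega_*\le L(p^{-1/2}+r)$, which is \eqref{loc}.

\emph{Separation of the smallest singular values.} We next show that, for $j\le p^{1/3}$ and $u>0$,
\begin{equation}\label{rep}
\PP(\EC,\ g_j\le u)\le CL^7(pu)^2 .
\end{equation}
On $\EC$ there is an index $k\in(j,j+CL]$ with $g_k\ge c/p$. Fix $k$, and let $\EC_k$ be the event that $\EC$ holds, $g_j\le u$ and $g_k\ge c/p$.

For $0<t\le t_0:=1/(L^3p)$, shift $s_{j+1},\ldots,s_k$ to the right by $t$. In \eqref{dens}, the factor $g_j$ is multiplied by at least $t/u$. The only factors that decrease are the Gaussian factors and the differences $s_l-s_i$ with $j<i\le k<l$. By \eqref{sum}, their product is multiplied by at least $1-CL^2pt\ge1/2$.

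The images of $\EC_k$ for $t=u,2u,\ldots,\lfloor t_0/u\rfloor u$ are disjoint. Summing their probabilities gives $\PP(\EC_k)\le C(u/t_0)^2$, a bound which is trivial if $u>t_0$. Summing over $k$ proves \eqref{rep}.

Let $m_0=\lfloor p^{1/3}L^{-4}\rfloor$ and $u=L\xi m_0/p$. The sum of the bounds \eqref{rep} over $j\le m_0$ is at most $C/L$. Hence w.h.p.
\begin{equation}\label{sep}
s_{j+1}/s_j\ge1+cL\xi\qquad(j\le m_0).
\end{equation}

\emph{The smallest roots are real.} By \eqref{loc}, every root of $P_t$ with $|\vartheta|\le1/p$ lies in one of the open discs $|\vartheta-s_l^2|<3\xi s_l^2$. For $l\le m_0$, the closure of this disc lies in $|\vartheta|\le1/p$, and by \eqref{sep} it meets no other disc. It therefore contains exactly one root for all $t\in[0,1]$, as it does for $t=0$. This root is real because $P_t$ has real coefficients. Consequently, all nonreal roots of $P_1$ satisfy
\begin{equation}\label{nonreal}
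|\vartheta|\ge cs_{m_0}^2\ge cp^{-4/3}L^{-8}.
\end{equation}

\emph{Conclusion.} Applying (F1) to the three groups of columns gives $D(W)\succeq cI$ w.h.p. Let $B(W)x=\eta Wx$ with $x\ne0$. Then $\re\eta=x^*D(W)x/x^*Wx\ge c$, and $|\eta|\le C\log p\cdot\re\eta$ by \eqref{trunc}. If $\eta$ is real or $|\eta|\le C$, the condition of Lemma \ref{lem:red}(a) holds because $\alpha\to0$.

Otherwise $\vartheta=d/(\eta-d')$ is a nonreal root of $P_1$, with $|\vartheta|\asymp1/|\eta|$ and $|\vartheta|\le1/4$. By \eqref{loc} and \eqref{nonreal},
\[
(\im\eta)^2=\frac{d^2(\im\vartheta)^2}{|\vartheta|^4}\le\frac{CL^2}{|\vartheta|}\Big(1+\frac1{p|\vartheta|}\Big)\le L^{11}p^{1/3}\re\eta .
\]
Since $\alpha\le p^{-1/3}L^{-40}$, the condition of Lemma \ref{lem:red}(a) holds in this case too.
\end{proof}

\subsection{Failure of convergence under scenario 3}

\begin{theorem}\label{thm3}
Under scenario 3, problem \eqref{bp} almost surely has a unique primal-dual solution $(x^*,\lambda^*)$, and the support $S$ of $x^*$ has $p$ elements. Moreover:
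\begin{itemize}
\item[(a)] For every $\gamma>0$, the local iteration matrix of \eqref{admm} at the solution is $\TC(A_S)$. W.h.p.\ it has at least $\alpha^{3/2}p^{1/2-\varepsilon}$ eigenvalues of modulus at least $1+\alpha p^{-1-\varepsilon}$.
\item[(b)] Let $\gamma>0$ and the starting point be any measurable functions of $b$. Then w.h.p.\ the sequence $(x^k,\lambda^k)$ does not converge.
\end{itemize}
\end{theorem}

Part (b) covers the zero starting point and the choice $\gamma=10/\|b\|_1$ of \cite{LMZ}.

\begin{proof}
\emph{The optimal basis.} The pair $(A,b)$ has a density. Almost surely, any $p$ of the vectors $A_1,\ldots,A_N,b$ are linearly independent, and no $\lambda$ satisfies $|A_i^\top\lambda|=1$ for $p+1$ indices. So every feasible $x$ has at least $p$ nonzero entries, and every dual feasible $\lambda$ has at most $p$ active constraints. Complementary slackness gives uniqueness and $|S|=p$.

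For a set $S$ of size $p$ and signs $\sigma\in\{\pm1\}^S$, put
\[
X=A_S,\qquad b'=A_{S^c}x^\circ_{S^c}+\tau\mathbf n,\qquad h=X^{-1}b' .
\]
Almost surely, $(S,\sigma)$ is the optimal signed support if and only if
\begin{equation}\label{opt}
\sign(x_S^\circ+h)=\sigma,\qquad\|A_{S^c}^\top X^{-\top}\sigma\|_\infty<1 .
\end{equation}
In that case $x_S^*=x_S^\circ+h$ and $\lambda^*=X^{-\top}\sigma$. By \eqref{opt}, a sweep that starts near the solution sets $x_{S^c}$ to zero and keeps the signs on $S$. From then on, as long as the iterates stay near the solution, \eqref{admm} is the ADMM for $\min\{\sigma^\top x_S:Xx_S=b\}$. Its iteration matrix is $\TC(X)$.

\emph{A priori bounds.} By (F1), w.h.p.\ $\|A\|\le C$ and $\|\lambda^*\|\le C\|A^\top\lambda^*\|\le C\sqrt p$. We show that also
\begin{equation}\label{stab}
\|x^*-x^\circ\|\le C\tau ,
\end{equation}
a stability bound in the spirit of \cite{Wo}. Let $S_\circ$ be a set of size $K$ containing the support of $x^\circ$. Let $\sigma_\circ$ be a vector of signs on $S_\circ$ that agrees with the signs of the nonzero entries of $x^\circ$, and is zero elsewhere. Put $\Gamma(v)=\sigma_\circ^\top v+\|v_{S_\circ^c}\|_1$.

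The squared Gaussian width of the unit vectors in the cone $\{\Gamma\le0\}$ is at most $N\psi(K/N)$ \cite{ALMT}. By Gordon's theorem \cite{Go}, w.h.p.\ every $v$ in this cone satisfies
\[
\|Av\|\ge\Big(1-\sqrt{\psi(\bar K)/\bar p}-o(1)\Big)\|v\|\ge c\|v\| .
\]
Duality gives $\|x^*\|_1=b^\top\lambda^*\le\|x^\circ\|_1+C\tau\sqrt p$, so $\Gamma(x^*-x^\circ)\le C\tau\sqrt p$. Thus $v=x^*-x^\circ-(C\tau\sqrt p/K)\sigma_\circ$ lies in the cone. The subtracted vector has norm $O(\tau)$, so $\|Av\|\le C\tau$. This proves \eqref{stab}.

For each fixed $(S,\sigma)$, the vectors $b'$ and $X\sigma$ are independent isotropic Gaussian vectors. The probability that $\|b'\|\le t\tau$, or that the lines they span make an angle less than $t$, is at most $(Ct)^{p-1}$. There are at most $3^N$ signed supports. For a small constant $t$, w.h.p.\ neither event occurs for any of them.

For the optimal signed support we then have $\|Xh\|\ge c\|h\|$ by \eqref{stab}. Also $\|X\sigma\|\ge p/\|\lambda^*\|\ge c\|\sigma\|$. With the bound on the angle, this gives
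\begin{equation}\label{lower}
\|Xv\|\ge c\|v\|\qquad\text{for all }v\in\operatorname{span}(h,\sigma).
\end{equation}

\emph{The law of the optimal basis.} Fix $(S,\sigma)$. The pair $(A_{S^c},b')$ is independent of $X$ and has a rotation invariant density $f$. Change variables from $b'$ to $h$; the Jacobian is $|\det X|$. By \eqref{opt}, given $h$ and the optimality of $(S,\sigma)$, the density of $X$ is proportional to
\begin{equation}\label{tilt}
e^{-p\|X\|_F^2/2}\,|\det X|\,\Psi(Xh,X^{-\top}\sigma),\qquad
\Psi(u,\lambda)=\int_{\|A'^\top\lambda\|_\infty<1}f(A',u)\,dA' .
\end{equation}
The function $\Psi$ is invariant under a simultaneous orthogonal transformation of its arguments. All conditional estimates below are uniform in $(S,\sigma,h)$.

Let $n=p-1$. Choose an orthonormal basis $e_0,\ldots,e_n$ of $\RR^S$ with $e_0=\sigma/\sqrt p$ and $\operatorname{span}(e_0,e_1)=\operatorname{span}(h,\sigma)$. Take the QR decomposition
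\[
X[e_1,\ldots,e_n,e_0]=Q\begin{pmatrix}R&y\\0&r\end{pmatrix}.
\]
Under the Gaussian law the entries of the triangular factor are independent. Those above the diagonal are $\mathcal N(0,1/p)$, and $pR_{ii}^2$ is chi-square with $p+1-i$ degrees of freedom. This is Bartlett's decomposition \cite{Mu}.

In \eqref{tilt}, we have $|\det X|=r\prod_iR_{ii}$ and $Q^\top X^{-\top}\sigma=(0,\sqrt p/r)$. So the factor $\Psi$ depends only on $(R_{11},y_1,\|y\|,r)$. Under \eqref{tilt}, the other entries of $R$ therefore remain independent, and each $pR_{ii}^2$ with $i\ge2$ gains one degree of freedom. The direction of $(y_2,\ldots,y_n)$ remains uniform and independent of $R$.

Let $R'$ be obtained from $R$ by replacing $R_{11}$ with an independent positive variable such that $pR_{11}'^2$ is chi-square with $p+1$ degrees of freedom. By Bartlett's decomposition again, $W=R'^\top R'$, read in the basis $e_1,\ldots,e_n$, is exactly the Wishart matrix of Section \ref{sec:pre} with $\VC=\sigma^\perp$ and $a=2$.

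\emph{Verification of \eqref{H1} and \eqref{H2}.} Write $R'v_l=s_lu_l$, and let $t=R'_{11}/R_{11}$. By \eqref{lower}, $0<t\le C$ w.h.p. Define $Y=[w_0,\ldots,w_n]$ by
\[
w_0=e_0/\|Xe_0\|,\qquad w_l=v_l+(t-1)\langle e_1,v_l\rangle e_1\quad(l\ge1).
\]
Then $Y$ is nonsingular, $\|Y\|\le C$ and $Q^\top Xw_l=(s_lu_l,0)$. Hence $\|\hat B\|\le C\log p$, and $\hat H$ has the required form with $\beta_l=u_l^\top y/\|Xe_0\|$. Since $r=\sqrt p/\|\lambda^*\|\ge c$, we have $\sum_l\beta_l^2=1-r^2/\|Xe_0\|^2\le1-c$.

Let $\ell=p^{-1/2}\log p$. By (F3), the inner product of a uniform unit vector in dimension at least $p/2$ with an independent unit vector exceeds $\ell$ in modulus with probability at most $2e^{-c\log^2p}$. We may therefore use this bound for polynomially many pairs at once. The first coordinate of $u_l$ is $s_l\langle v_l,e_1\rangle/R'_{11}=O(\ell)$, and the direction of $(y_2,\ldots,y_n)$ is uniform and independent of $R'$. Thus $|\beta_l|\le C\ell\le\xi$, and \eqref{H2} holds.

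For $k,l\ge1$, put $E_{kl}=\hat B_{kl}-v_k^\top B(W)v_l$. We claim that w.h.p.
\begin{equation}\label{err}
\max_{k,l}|E_{kl}|\le C\ell\log p,\qquad\sum_{j<2m}\|E_{[j]}\|^2\le C\ell^2\log^2p .
\end{equation}
With $H=X^\top X$, we have
\[
E_{kl}=(t-1)\langle e_1,v_k\rangle\,e_1^\top B(H)w_l+(t-1)\langle e_1,v_l\rangle\,v_k^\top B(H)e_1+v_k^\top B(H-W)v_l .
\]
The first two terms obey \eqref{err}, because $|\langle e_1,v_k\rangle|\le\ell$, while $e_1^\top B(H)Y$ and $V^\top B(H)e_1$ have norm at most $C\log p$.

For the third term, note that the quadratic forms $H$ and $W$ agree on $\{e_0,e_1\}^\perp$. So $H-W$ is a sum of two matrices $ef^\top+fe^\top$, with $e\in\{e_0,e_1\}$ and $\|f\|\le C$. No independence of $f$ is needed. If $k=l$, only the diagonal of $H-W$ contributes, and the term is $O(\|v_k\|_\infty^2)=O(\ell^2)$.

If $k\ne l$, extend $B$ to all matrices as the same entrywise change of signs. Then
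\[
v_k^\top B(ef^\top)v_l=\langle f,\pi_k\circ v_l\rangle,
\]
where each coordinate of $\pi_k$ is the inner product of $v_k$ with a deterministic unit vector. Hence $\|\pi_k\|_\infty\le\ell$, which gives the first bound in \eqref{err}.

For the second bound, consider the vectors $\zeta_j=\pi_j\circ v_{j+1}$, $j<2m$, which have norm at most $\ell$. For $|j-j'|\ge2$, conditioning on $v_j,v_{j'},v_{j'+1}$ gives $|\langle\zeta_j,\zeta_{j'}\rangle|\le\ell^3$. Their Gram matrix thus has norm at most $3\ell^2+2m\ell^3\le C\ell^2$. It follows that $\sum_j\langle f,\zeta_j\rangle^2\le C\ell^2$. The entries $(j+1,j)$ and the terms $fe^\top$ are handled by exchanging the two indices. This proves \eqref{err}.

The first bound in \eqref{err} and Lemma \ref{lem:ent} give \eqref{H1}. By the second bound, $\|E_{[j]}\|>\Delta$ for at most $L^5$ indices. Lemma \ref{lem:res} supplies $c\alpha^{3/2}\sqrt p\,L^{-28}\ge cL^{32}$ resonant indices, so at least half of them are resonant for $\hat B$ as well. Lemma \ref{lem:pert} proves (a).

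\emph{Proof of (b).} It remains to rule out that the nonlinear iteration lands exactly in the stable subspace of $\TC(X)$. We first show that the polynomial in \eqref{char} factors as
\begin{equation}\label{fac}
\chi(X,z)=\pi(z)\,q(X,z),
\end{equation}
where $q$ is irreducible in $\RR[X,z]$ and the roots of $\pi$ lie in $\{0,1-\alpha\}$.

The polynomial $\chi$ is homogeneous in each column of $X$, and so are its factors. Also $\chi(X,1)=\alpha^p(\det X)^2$, and $\det X$ is irreducible. Hence at most two irreducible factors, counted with multiplicity, involve $X$. If there were two, each would be a linear form in the first column. The same would then be true of their leading coefficients in $z$. But the leading coefficient of $\chi$ is $\prod_{i\in S}\|A_i\|^2$, which does not vanish when all columns are nonzero. So there is only one such factor. The remaining factor $\pi$ divides $\chi(I,z)=z^p(z-1+\alpha)^p$. This proves \eqref{fac}.

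Now condition on $b$. Then $\gamma$ and the starting point are fixed, and $A$ still has a density. Each scalar update is a soft thresholding with three branches. Once the branches are specified, the iterates have entries in the ring $\mathcal R$ generated by the polynomials in $A$ and the functions $\|A_i\|^{-2}$.

If the iterates converge, their limit is a fixed point, hence is $(x^*,\lambda^*)$. From some iteration on they then follow the affine recursion of part (a). There are countably many finite sequences of branches leading into such a recursion. Fix one, and let $e$ be the error vector on entry. Its entries lie in the field $\mathcal K$ of rational functions of $A$.

Let $\mathfrak m\in\mathcal K[z]$ be the monic polynomial of least degree with $\mathfrak m(\TC(X))e=0$. It divides $\pi q$, and $q$ is irreducible over $\mathcal K$ by Gauss's lemma. Suppose that $q$ does not divide $\mathfrak m$. Then $\pi(\TC(X))e=0$. Since $\pi(1)\ne0$, the solution is a linear combination of finitely many iterates with constant coefficients. So $X^{-\top}\sigma$ has entries in $\mathcal R$.

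This is impossible. Let $A$ approach a matrix with nonzero columns in which $\sigma_iA_i=2\sigma_jA_j$ for two indices $i,j\in S$. Elements of $\mathcal R$ remain bounded. But $X^{-\top}\sigma$ does not, because the limiting system $X^\top\lambda=\sigma$ is inconsistent.

Therefore $q$ divides $\mathfrak m$. For almost every $A$, the specialization of $\mathfrak m$ is the minimal polynomial of the specialized vector $e$, since linear independence over $\mathcal K$ persists outside a null set. For such $A$, convergence forces every root of $q$ into the open unit disc. By (a) and \eqref{fac}, w.h.p.\ $q$ has a root outside that disc. This proves (b).
\end{proof}

\begin{remark}
Theorem \ref{thm3} needs $\tau>0$, which makes the optimal basis square. It does not say how far from the solution the iterates wander. It is consistent with the noisy experiments in \cite{LMZ}, which have $p=300$ and measure the distance to $x^\circ$ down to a relative tolerance of $10^{-3}$. We have not proved a counterpart of Theorem \ref{thm2} for basis pursuit.
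\end{remark}

\subsection{An illustrative count of the unstable modes}\label{sec:example}

The proofs give no practical estimate of how large $p$ must be. The following calculation is heuristic, and nothing above depends on it.

Take a square system with scalar blocks and $\alpha=1$, and retain only the interaction of two adjacent singular values near $\mu$. Their coupling $\kappa$ is approximately $\mathcal N(0,1/(3p))$. The pair is unstable when its gap is less than $\mu(\kappa^2-2\mu^2)_+^{1/2}$. The singular values have density $2p/\pi$ near zero, and a gap is smaller than $x$ mean spacings with probability about $\pi^2x^2/12$. The expected number of unstable pairs should therefore be about
\[
\frac{2p^3}{3\pi}\,\EE\int_0^\infty\mu^2(\kappa^2-2\mu^2)_+\,d\mu\approx0.004\sqrt p .
\]
This is about $0.07$ at $p=300$, and it reaches one only near $p=60{,}000$. The growth per iteration of these modes is of order $1/p$. Both features would hide the instability in short runs on problems of moderate size.

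\section{Conclusions}\label{sec:con}

Gaussian data do not protect the multi-block ADMM when the active constraint matrix is square. With probability tending to one, the standard method fails on large square Gaussian systems and on noisy Gaussian basis pursuit, and neither the penalty parameter nor a fixed damping factor repairs it. For square systems, the transition to global linear convergence occurs at the dual step size $p^{-1/3+o(1)}$. It remains open whether the same exponent governs global convergence for basis pursuit, and whether the results extend to other distributions of the entries.

\end{document}
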